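# ON THE PRICE OF CONVEXITY IN DIFFERENCE-OF-SOS DECOMPOSITIONS OF POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the components of a difference-of-convex (DC) decomposition of a polynomial must be. Consider polynomials of degree $d\ge2$ bounded by $1$ on a convex body of dimension $n$. We prove that the worst-case answer lies between $n^{1-(2/3)^{\lfloor d/2\rfloor}}$ and $n^{1-2^{1-d}}$, up to factors depending only on $d$. The upper bound comes from an explicit formula that turns a difference-of-sums-of-squares (DSOS) decomposition into one of the same degree whose components are convex on the body. The lower bound holds for arbitrary convex components, and a bound of the same form holds on network flow polytopes with $n$ arcs. For quartic DSOS decompositions, the worst-case cost of convexity is exactly of order $\sqrt n$. The same exponents bound the number of iterations that the DC algorithm needs for approximate stationarity under the best $C^1$ decomposition, when one decomposition must serve for all linear terms of bounded size.

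**Key words.** Polynomial optimization, DC programming, DSOS, DCSOS, martingales, iteration complexity

**AMS subject classifications.** 90C26, 90C23, 52A41

## 1. Introduction

Let $K\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. A compact convex set of lower dimension is regarded as a convex body in its affine hull. We write $|\cdot|$ for the Euclidean norm and $\|q\|_K=\max_K|q|$. The symbols $c_d,C_d$ denote positive constants depending only on $d$.

For a polynomial $p$, the problem

$$(P)\qquad \min\{p(x):x\in K\}$$

becomes a DC program once we write $p=g-h$ with $g,h$ convex on $K$. The DC algorithm (DCA) [11] then replaces $h$ by its tangent at the current point and minimizes the resulting convex function. Large components make this a poor model of $p$. We normalize $g,h\ge0$ and call $\sup_K(g+h)$ the *size* of the decomposition.

Niu [12] proved that the DSOS polynomials and the difference-of-convex-sums-of-squares (DCSOS) polynomials both fill all of $\mathbb R[x]$. He compared explicit decompositions by their degree and their number of squares, and asked which decomposition is best and how the choice affects DCA. Bomze and Locatelli [4] and Ahmadi and Hall [1] studied undominated decompositions. Pirani [14] showed that, for a criterion based on the rank of the curvature, a quadratic first component is optimal. For the size, the classical quadratic choice $g=\rho|x|^2$ gives $C_d\,n\|p\|_K$ in suitable coordinates, and no quadratic choice has a better order in general (Example 3.5).

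The closest earlier results concern quadratic $p$. Kalton, Konyagin and Veselý [9] proved that a quadratic form on a Banach space is a difference of nonnegative forms exactly when its operator factors through a Hilbert space. They also proved that it is DC exactly when the operator has the unconditional martingale difference (UMD) property. With John's theorem [8], their arguments give size $O(\sqrt n)$. With Qiu's estimates of UMD constants [15], they show that some power of $n$ is needed. We know of no earlier sublinear bound valid on all convex bodies in degree three or more.

We make three contributions.

(i) We give a formula, requiring no semidefinite program, that makes any DSOS decomposition of degree $2k$ convex on $K$. It keeps the degree and multiplies the size by at most $3k^5n^{1-2^{1-k}}$ (Theorem 3.2). Hence every polynomial of degree $d$ has a decomposition of size at most $3d^5n^{1-2^{1-d}}\|p\|_K$.

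(ii) We show that the saving in the exponent must be exponentially small in $d$. Some polynomials need size $c_d\,n^{1-(2/3)^{\lfloor d/2\rfloor}}\|p\|_K$, whatever convex functions are used. A bound of the same form holds on flow polytopes with at most $n$ facets. For $k=2$, the factor in (i) has the optimal order (Theorem 4.6).

(iii) We turn both estimates into iteration bounds for DCA (Theorem 5.3). The lower bound covers every decomposition with $C^1$ components. In it, the linear term of the objective is chosen after the decomposition.

Section 2 collects definitions and tools. Sections 3 and 4 prove the upper and lower bounds, section 5 treats DCA, and section 6 states what remains open.

## 2. The size of DC and DSOS decompositions

### 2.1. Definitions

**Definition 2.1** (DC size). For a polynomial $p$, let

$$\operatorname{dc}_K(p)=\inf\Big\{\sup_K(g+h):\ p=g-h\text{ on }K,\ \ g,h:K\to[0,\infty)\text{ convex}\Big\}.$$

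**Definition 2.2** (DSOS and DCSOS decompositions [12]). A *DSOS decomposition of degree $2k$* is an identity $p=s_1-s_2$, where $s_1,s_2$ are sums of squares (SOS) of polynomials of degree at most $k$. Its *size* on $K$ is $\|s_1+s_2\|_K$. It is a *DCSOS decomposition* if $s_1,s_2$ are convex on $\mathbb R^n$.

Both sizes are at least $\|p\|_K$ and are invariant under affine changes of coordinates. Without convexity, this minimum is attained. Indeed, if $\|p\|_K\le1$, then

$$p=\Big(\frac{p+1}2\Big)^2-\Big(\frac{p-1}2\Big)^2\tag{2.1}$$

has size at most $1$. So the ratio $\operatorname{dc}_K(p)/\|p\|_K$ measures the cost of convexity alone.

### 2.2. Polynomials on convex bodies

We say that $K$ is in *normal position* if $|x|^2\le n$ on $K$ and some probability measure $\mu$ on $K$ has mean $0$ and covariance matrix $I$.

Every convex body has such an affine image. Suppose the unit ball is the ellipsoid of least volume containing $K$. John's theorem [8] gives unit vectors $u_i\in K$ and weights $a_i>0$ with $\sum a_iu_i=0$ and $\sum a_iu_iu_i^T=I$. It remains to dilate by $\sqrt n$ and use the weights $a_i/n$.

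**Lemma 2.3.** *Let $q:\mathbb R^n\to\mathbb R^m$ be a polynomial map of degree at most $k$ with $\|q\|_K\le1$. Then*

$$|Dq(x)(y-x)|\le2k^2\qquad(x,y\in K).\tag{2.2}$$

*If $K$ is in normal position, then also $\sum_i|\partial_iq(x)|^2\le4k^4$ on $K$.*

*Proof.* Markov's inequality states that $\max|\varphi'|\le2k^2\max|\varphi|$ on $[0,1]$ for a real polynomial $\varphi$ of degree at most $k$. Applying it to $\varphi(t)=\langle v,q(x+t(y-x))\rangle$ with $|v|=1$ gives (2.2). In normal position,

$$\int|Dq(x)(y-x)|^2\,d\mu(y)=\sum_i|\partial_iq(x)|^2+|Dq(x)x|^2,$$

which gives the second claim. ∎

Two applications give $\|\nabla^2p\|\le4d^4\|p\|_K$ on $K$, and hence the classical bound $\operatorname{dc}_K(p)\le C_d\,n\|p\|_K$.

**Lemma 2.4.** *Let $0\in K$ and $K'=2\operatorname{conv}(K\cup-K)$. Every polynomial map $q$ of degree at most $d$ satisfies $\|q\|_{K'}\le C_d\|q\|_K$.*

*Proof.* The homogeneous parts $q^{(j)}(x)$ are the coefficients of $t\mapsto q(tx)$. For $x\in K$ this polynomial is bounded by $\|q\|_K$ on $[0,1]$, so $\|q^{(j)}\|_K\le C_d\|q\|_K$. For $j\ge1$, the symmetric $j$-linear map of $q^{(j)}$ is

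$$A_j(x_1,\dots,x_j)=\frac1{j!}\sum_{S\subset\{1,\dots,j\}}(-1)^{j-|S|}q^{(j)}\Big(\sum_{i\in S}x_i\Big).$$

If all $x_i$ lie in $K$, the inner sums lie in $jK$. Thus $|A_j|\le C_d\|q\|_K$ on $K^j$. By multilinearity, the same holds on $(K')^j$ with an extra factor $2^j$. ∎

## 3. Practical convexification of DSOS decompositions

The idea is to absorb the negative curvature of a sum of squares by adding the squares of its first derivatives. These create new negative curvature, which is absorbed by the squares of the second derivatives, and so on. Weighted sums of squared derivatives are familiar from Bernstein's method for elliptic equations. Here the weights are doubly exponential in the order of the derivative.

### 3.1. The algorithm

---

**Algorithm 3.1** Convexification by Derivatives

**Input:** A body $K$ in normal position; a DSOS decomposition $p=s_1-s_2$ of degree $2k$ and size at most $1$, with $s_1=|a|^2$ and $s_2=|b|^2$ for polynomial maps $a,b$.

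**Output:** SOS polynomials $g,h$, convex on $K$, with $p=g-h$.

**Step 1:** Set $q_0=(a,b)$ and $\theta=n^{2^{1-k}}$.

**Step 2:** For $j=0,\dots,k-1$, set $q_{j+1}=\dfrac1{2k^2}(\partial_1q_j,\dots,\partial_nq_j)$.

**Step 3:** Set

$$\psi=\sum_{j=1}^{k-1}\theta^{2^j-1}|q_j|^2+\frac{(k-1)k^4}{\theta}\,|x|^2 .$$

**return** $g=s_1+\psi$ and $h=s_2+\psi$.

---

**Example 3.1.** For a quartic decomposition, $k=2$ and $\theta=\sqrt n$. The algorithm adds

$$\psi=\frac{\sqrt n}{64}\sum_{i=1}^n\big(|\partial_ia|^2+|\partial_ib|^2\big)+\frac{16}{\sqrt n}|x|^2$$

to both components.

**Theorem 3.2.** *The output of Algorithm 3.1 is a DSOS decomposition of degree $2k$. Its components are convex on $K$, and its size is at most $3k^5n^{1-2^{1-k}}$.*

*Proof.* The claim on the degree is clear. By Lemma 2.3 and induction, $\|q_j\|_K\le1$ for all $j$. Put $w_j=\theta^{2^j-1}$. Then

$$w_0=1,\qquad w_{j-1}^2=w_j/\theta,\qquad w_0\le\dots\le w_{k-1}=n/\theta.$$

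Hence $\psi\le(k-1)(1+k^4)\,n/\theta\le k^5n/\theta$ on $K$. The size is therefore at most $1+2k^5n/\theta\le3k^5n/\theta$.

For convexity, fix $x\in K$ and $u\in\mathbb R^n$, and put $\beta_j=|Dq_j(x)u|$. The map $q_k$ is constant, so $\beta_k=0$. By the Cauchy–Schwarz inequality,

$$|D^2q_j(x)[u,u]|=\Big|\sum_iu_i\,D(\partial_iq_j)(x)u\Big|\le2k^2|u|\beta_{j+1}.$$

Since $|q_j(x)|\le1$, it follows that

$$\tfrac12D^2(|q_j|^2)[u,u]=\beta_j^2+\langle q_j,D^2q_j[u,u]\rangle\ge\beta_j^2-2k^2|u|\beta_{j+1}.$$

The maps $a,b$ are blocks of $q_0$. So the same computation gives $\frac12D^2s_i[u,u]\ge-2k^2|u|\beta_1$ for $i=1,2$. Adding these inequalities and grouping the terms by $\beta_j$, we obtain

$$\begin{aligned}
\tfrac12D^2(s_i+\psi)[u,u]&\ge\sum_{j=1}^{k-1}\Big(w_j\beta_j^2-2k^2w_{j-1}|u|\beta_j+\frac{k^4}{\theta}|u|^2\Big)\\
&=\sum_{j=1}^{k-1}\Big(\sqrt{w_j}\,\beta_j-\frac{k^2|u|}{\sqrt\theta}\Big)^2\ \ge\ 0.\qquad∎
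\end{aligned}$$

**Corollary 3.3.** *Let $K\subset\mathbb R^n$ be a convex body and $p$ a polynomial of degree at most $d$, with $d\ge1$. Then $p$ has a DSOS decomposition of degree $2d$ with components convex on $K$ and size at most $3d^5n^{1-2^{1-d}}\|p\|_K$.*

*Proof.* Scale $p$, put $K$ in normal position, and apply Theorem 3.2 to (2.1). ∎

Any upper bound for $\|p\|_K$ can be used in the scaling, and it then replaces $\|p\|_K$ in the estimate. Given such a bound and the normal position, the algorithm uses polynomially many operations for fixed degree. We do not claim that these two inputs are easy to compute in general.

### 3.2. Global convexity

If the degree is allowed to grow, convexity on $K$ extends to $\mathbb R^n$ at an arbitrarily small cost in size.

**Proposition 3.4.** *Let $p=g-h$, where $g,h$ are SOS polynomials convex on a convex body $K$. For every $\eta>0$, the polynomial $p$ has a DCSOS decomposition of size at most $\|g+h\|_K+\eta$.*

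*Proof.* Choose $\delta>0$ with $\delta|x|^2\le\frac14\min(\eta,1)$ on $K$. The Hessians of $g+\delta|x|^2$ and $h+\delta|x|^2$ are positive definite on $K$. They remain so on some polytope $P$ containing $K$ in its interior.

Write $P=\{x:l_i(x)\le1\text{ for all }i\}$, with finitely many affine functions $l_i$ normalized so that $0\le l_i<1$ on $K$. For a large integer $s$, the convex SOS polynomial

$$\phi=\delta|x|^2+2\sum_il_i^{2s}$$

is at most $1/2$ on $K$. Outside $P$ it is at least $2+\delta|x|^2$.

For every integer $L\ge1$ we have $\nabla^2(\phi^L)\succeq2\delta L\phi^{L-1}I$. For large $L$, this dominates $-\nabla^2g$ and $-\nabla^2h$ outside $P$, and $2^{-L}\le\eta/4$. Adding $\delta|x|^2+\phi^L$ to both components proves the claim. ∎

Quadratic components cannot give a sublinear bound.

**Example 3.5.** Let $K=\{(x,y)\in\mathbb R^m\times\mathbb R^m:\|x\|_1\le1,\ \|y\|_\infty\le1\}$ and $p=\sum_ix_iy_i^2$, so that $\|p\|_K=1$. Suppose one component $Q\ge0$ of a DC decomposition is quadratic. Convexity of the other component at $x=e_i$ or at $x=-e_i$ forces $\partial_{y_i}^2Q\ge2$ for every $i$. The average of $Q(0,y)$ over $y\in\{\pm1\}^m$ is then at least $m$, and so is the size. Corollary 3.3 gives size $O(m^{3/4})$.

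## 4. Lower bounds for all DC decompositions

A convex function increases on average along a martingale. If $p$ drifts up and down many times along a martingale in $K$, then $g+h$ must increase at every swing. This test is due to Kalton, Konyagin and Veselý [9, Lemma 2.4]. To obtain nearly $n$ swings in dimension $n$, we construct polynomials that read off how far the martingale has advanced, and then nest them.

### 4.1. Polynomial clocks

**Definition 4.1** (Clock). A *clock* on a compact convex set $K$ consists of polynomials $\lambda_1,\dots,\lambda_N$, called its *hands*, and a $K$-valued martingale $X_1,\dots,X_{N+1}$ on a finite probability space, with $X_1$ constant, such that

$$\sum_{i=1}^N|\lambda_i|\le1\ \text{ on }K,\qquad\lambda_i(X_{i+1})=0\quad(1\le i\le N).$$

Its *length* is $\sum_i\mathbb E|\lambda_i(X_i)|$, and its *degree* is the largest degree of a hand. It is a *square clock* if every hand is the square of a polynomial.

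**Proposition 4.2.** *For a clock of length $L$, there are signs $\sigma_i$ such that $p=\sum_i\sigma_i\lambda_i$ satisfies $\|p\|_K\le1$ and $\operatorname{dc}_K(p)\ge L$. For a square clock, this expression is a DSOS decomposition of size at most $1$.*

*Proof.* Only the bound on $\operatorname{dc}_K(p)$ needs proof. Let $(\mathcal F_i)$ be the filtration. For a function $F$ on $K$, put

$$\delta_i(F)=\mathbb E[F(X_{i+1})\mid\mathcal F_i]-F(X_i).$$

If $p=g-h$ with $g,h\ge0$ convex, then $\delta_i(g),\delta_i(h)\ge0$ by Jensen's inequality. Therefore

$$\sum_i\mathbb E|\delta_i(p)|\le\sum_i\mathbb E\,\delta_i(g+h)\le\sup_K(g+h).$$

For independent uniform signs, the average of $|\sum_j\sigma_j\delta_i(\lambda_j)|$ is at least $|\delta_i(\lambda_i)|=|\lambda_i(X_i)|$. So the left side is at least $L$ for some choice of signs. ∎

**Proposition 4.3** (Nesting). *Take a clock on $K$ with $N$ hands and length $L$, and a clock on $K'$ with $N'$ hands and length $L'$. Then $K\times(K')^N$ carries a clock with $NN'$ hands and length $LL'$. Its degree is at most the sum of the two degrees, and it is a square clock if both are.*

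*Proof.* Denote the two clocks by $(\lambda,X)$ and $(\lambda',Y)$. In the variables $(x,y^1,\dots,y^N)$, take the hands $\lambda_i(x)\lambda'_j(y^i)$, in lexicographic order. Their absolute values sum to at most $1$.

Let $Y^1,\dots,Y^N$ be copies of $Y$, independent of each other and of $X$. At time $(i,j)$, put the new process at

$$\big(X_i;\ Y^1_{N'+1},\dots,Y^{i-1}_{N'+1},\ Y^i_j,\ Y^{i+1}_1,\dots,Y^N_1\big).$$

Its final position is $(X_{N+1};Y^1_{N'+1},\dots,Y^N_{N'+1})$. By independence, this is a martingale.

At the time following $(i,j)$, the block $y^i$ equals $Y^i_{j+1}$, so the hand $(i,j)$ vanishes. By independence again, the length is $\sum_{i,j}\mathbb E|\lambda_i(X_i)|\,\mathbb E|\lambda'_j(Y_j)|=LL'$. ∎

The outer set $K$ is not replicated in this construction. This is why nesting raises the exponent.

### 4.2. Clocks from random trees

For $w\in\{\pm1\}^N$, write $w_{<t}=(w_1,\dots,w_{t-1})$. The next construction labels a tree at random, as in Schulman's tree codes [16]. Its cubic dimension count parallels the bound of [2] on the approximate rank of the greater-than matrix, and Bourgain's construction of small sine sums [5].

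**Proposition 4.4.** *For every $N\ge1$ there are*

1. *a clock of degree $2$ with $N$ hands and length $N/9$ on a polytope in $\mathbb R^{N^3}$;*
2. *a square clock of degree $4$ with $N$ hands and length $N/64$ on a polytope in $\mathbb R^{N^2}$.*

*Proof.* Fix $m\ge1$. To every word $v$ of length less than $N$, assign an independent uniform vector $\xi_v\in\{\pm m^{-1/2}\}^m$. Define $z(w)\in(\mathbb R^m)^N$ by $z_t(w)=w_t\xi_{w_{<t}}$. Put $c_t(w,w')=\langle z_t(w),z_t(w')\rangle$ and $c_0=1$.

Suppose $w$ and $w'$ first differ at position $s$. Then $c_t=1$ for $t<s$, and $c_s=-1$. The $c_t$ with $t>s$ are independent, and each is an average of $m$ independent signs. With $G$ a standard Gaussian variable,

$$\mathbb Ee^{mc_t^2/4}=\mathbb Ee^{G\sqrt{m/2}\,c_t}\le\mathbb Ee^{G^2/4}=\sqrt2\qqu(t>s).$$

Hence $\mathbb P(\sum_{t>s}c_t^2>8N/m)\le2^{N/2}e^{-2N}$. There are at most $4^N$ pairs, and $4\sqrt2<e^2$. We can therefore fix the vectors $\xi_v$ so that

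$$\sum_{t>s}c_t(w,w')^2\le8N/m\qquad\text{for all }w\ne w'.\tag{4.1}$$

Let $K=\operatorname{conv}\{z(w)\}$. For $x=(x_1,\dots,x_N)$, define

$$\Delta_1(x)=1-|x_1|^2,\qquad\Delta_i(x)=|x_{i-1}|^2-|x_i|^2\quad(2\le i\le N).$$

If $x=\sum_w\pi_wz(w)$ is a convex combination, then $\Delta(x)$ is the average, with weights $\pi_w\pi_{w'}$, of the vectors $(c_{i-1}(w,w')-c_i(w,w'))_{i\le N}$.

Such a vector is zero when $w=w'$. Otherwise, by (4.1), it equals $2e_s-e_{s+1}$ plus an error of Euclidean norm at most $2\sqrt{8N/m}$, where $e_{N+1}=0$. Consequently, on $K$,

$$\begin{aligned}
\|\Delta\|_1&\le3+2\sqrt8<9&&\text{if }m=N^2,\\
|\Delta|&\le\sqrt5+2\sqrt8<8&&\text{if }m=N.
\end{aligned}$$

Finally, let $w$ be uniform and $X_i=\mathbb E[z(w)\mid w_{<i}]$. The blocks of $X_i$ are unit vectors for $t<i$ and zero for $t\ge i$. So $\Delta_i(X_i)=1$ and $\Delta_i(X_{i+1})=0$. The hands $\Delta_i/9$ with $m=N^2$ prove claim 1. The hands $(\Delta_i/8)^2$ with $m=N$ prove claim 2. ∎

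### 4.3. Clocks on flow polytopes

We have no good bound on the number of facets of the polytopes just constructed. Long clocks also exist on very simple feasible sets.

The *flow polytope* of a directed series-parallel network is the set of nonnegative unit flows from its source to its sink. Its dimension and its number of facets are at most the number of arcs. Connecting networks in series gives the product of their flow polytopes.

We use the following consequence of noisy binary search [7]; see also [3]. Two players hold words $w,w'\in\{\pm1\}^N$, where $N\ge2$. There is a public-coin protocol that exchanges $O(\log N)$ bits and, whenever $w\ne w'$, outputs the first position where they differ with probability at least $1/2$. Our networks encode the players' strategies in sequence form [17].

**Proposition 4.5.** *There is an absolute constant $a_0\ge2$ with the following property. For every $N\ge2$, the flow polytope of some series-parallel network with at most $N^{a_0}$ arcs carries a clock of degree $2$ with $N$ hands and length at least $N/4$.*

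*Proof.* Extend the protocol as follows. The players announce the output $i$, exchange $w_i$ and $w'_i$, and cancel the output if these agree. For fixed coins, the protocol is a binary tree with $N^{O(1)}$ leaves.

We build two networks $A$ and $B$ recursively, each with one arc for every leaf. At a node where the first player speaks, join the two subnetworks in parallel for $A$ and in series for $B$. Where the second player speaks, do the opposite.

All unit flows $x$ in $A$ and $y$ in $B$ satisfy $\langle x,y\rangle=1$. This follows by induction: at a node of the first player we have $x=(\alpha x^0,(1-\alpha)x^1)$ and $y=(y^0,y^1)$, with unit flows $x^j,y^j$. The other case is symmetric.

Let $K$ be the product of the two flow polytopes. Let $\lambda_i(x,y)$ be the sum of $x_ey_e$ over the leaves $e$ with output $i$. Then $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$ on $K$.

Let $x(w)$ be the indicator of the leaves consistent with the first player's messages on input $w$. Define $y(w')$ in the same way for the second player. By induction on the tree, both are unit flows. Moreover, $x_e(w)y_e(w')=1$ exactly when the run on $(w,w')$ ends at $e$.

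For uniform $w$, put $X_j=\mathbb E[(x(w),y(w))\mid w_{<j}]$. By bilinearity, $\lambda_i(X_j)$ is the probability of output $i$ on two independent uniform extensions of $w_{<j}$.

For $j=i+1$, the extensions agree at position $i$, so $\lambda_i(X_{i+1})=0$. For $j=i$, they first differ at position $i$ with probability $1/2$. The length, averaged over the coins, is therefore at least $N/4$. Fix coins that attain this value. ∎

### 4.4. The main lower bound

**Theorem 4.6.** *Let $n,r\ge1$.*

1. *There are a polytope $K$ of dimension at most $n$ and a polynomial $p$ of degree at most $2r$ such that $\|p\|_K\le1$ and*
$$\operatorname{dc}_K(p)\ge36^{-r}\,n^{1-(2/3)^r}.$$
2. *There are a polytope $K$ of dimension at most $n$ and a polynomial $p$ with a DSOS decomposition of degree $4r$ and size at most $1$ such that*
$$\operatorname{dc}_K(p)\ge256^{-r}\,n^{1-2^{-r}}.$$
3. *Put $\gamma=1-1/a_0$. There are a series-parallel network with at most $n$ arcs and flow polytope $K$, and a polynomial $p$ of degree at most $2r$, such that $\|p\|_K\le1$ and*
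$$\operatorname{dc}_K(p)\ge16^{-r}\,n^{1-\gamma^r}.$$

*Proof.* In each case we have, for every $N\ge2$, a clock with $N$ hands and length at least $cN$, in at most $N^a$ variables. The pairs $(a,c)$ are $(3,\frac19)$, $(2,\frac1{64})$ and $(a_0,\frac14)$, respectively. Put

$$\beta=1-\frac1a,\qquad\nu_j=(n/r)^{\beta^{j-1}/a}\quad(1\le j\le r).$$

Then $\nu_1\cdots\nu_j=(n/r)^{1-\beta^j}$.

The indices with $\nu_j\ge2$ form an initial segment. For these indices, take the clocks with $N_j=\lfloor\nu_j\rfloor$ hands. Nest them by Proposition 4.3, with $j=1$ outermost. The number of variables used by level $j$ is at most

$$N_1\cdots N_{j-1}N_j^a\le(n/r)^{1-\beta^{j-1}}(n/r)^{\beta^{j-1}}=n/r.$$

So there are at most $n$ variables in total. In case 3, the resulting product is again the flow polytope of a series-parallel network.

We have $N_j\ge\nu_j/2$ for the levels used, and $c\nu_j/2<1$ for the others. The length is therefore at least

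$$\prod_{j=1}^r\frac{c\nu_j}2=\Big(\frac c2\Big)^r\Big(\frac nr\Big)^{1-\beta^r}\ge\Big(\frac c4\Big)^rn^{1-\beta^r}.$$

Proposition 4.2 now gives $p$. If no level is used, this bound is below $1$, and $p=1$ suffices. ∎

A similar balancing of levels occurs in small-depth threshold circuits for parity [13].

### 4.5. Comparison of the bounds

Table 4.1 collects the results. The degree is fixed, and constant factors are omitted.

**Table 4.1.** *Worst-case size of the best DC decomposition in dimension at most $n$*

| Setting | Lower bound | Upper bound |
|---|---|---|
| Degree $d\ge2$, bounded by $1$ | $n^{1-(2/3)^{\lfloor d/2\rfloor}}$ | $n^{1-2^{1-d}}$ |
| The same, on flow polytopes with at most $n$ arcs | $n^{1-\gamma^{\lfloor d/2\rfloor}}$ | $n^{1-2^{1-d}}$ |
| DSOS of degree $2k\ge4$ and size $1$ | $n^{1-2^{-\lfloor k/2\rfloor}}$ | $n^{1-2^{1-k}}$ |
| Quartic DSOS of size $1$ | $\sqrt n$ | $\sqrt n$ |
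| Degree $d\ge3$, bounded by $1$, one component quadratic | $n$ | $n$ |

By Proposition 3.4, the first four rows also hold for DCSOS decompositions of unrestricted degree. In the fourth row, no choice of convex functions improves the worst-case order attained by the formula of Example 3.1.

## 5. Consequences for DCA

Let $p=g-h$, where $g,h$ are convex on $K$ and $C^1$ in a neighborhood of $K$. For every linear function $\ell$, this gives the decomposition $(g+\ell)-h$ of $f=p+\ell$. From $x_0\in K$, DCA computes

$$x_{t+1}\in\operatorname*{argmin}_K\,(g+\ell-T_t),\qquad T_t(y)=h(x_t)+\langle\nabla h(x_t),y-x_t\rangle.$$

We measure stationarity by the affine-invariant quantity

$$\operatorname{gap}(x)=\max_{y\in K}\langle\nabla f(x),x-y\rangle.$$

The next two propositions show that size governs the number of iterations from both sides. The first uses the descent argument known for the Frank–Wolfe method [10]. The second starts from the view of DCA as a Bregman proximal method [6].

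**Proposition 5.1.** *Suppose $g$ is a polynomial of degree at most $D$, where $D\ge1$, and $0\le g\le S$ on $K$. For $0<\varepsilon\le S$, at most $16D^4S\|f\|_K/\varepsilon^2$ iterates have $\operatorname{gap}(x_t)>\varepsilon$.*

*Proof.* Put $\Gamma=4D^4S$. Applying Markov's inequality twice, the second derivative of $\tau\mapsto g(x+\tau(y-x))$ is at most $\Gamma$ on $[0,1]$ for all $x,y\in K$.

The function $g+\ell-T_t$ majorizes $f$ on $K$ and agrees with it to first order at $x_t$. Moving toward a point $y$ that attains the gap gives

$$f(x_{t+1})\le f(x_t)-\tau\operatorname{gap}(x_t)+\Gamma\tau^2/2\qquad(0\le\tau\le1).$$

Thus $f$ never increases. Taking $\tau=\varepsilon/\Gamma$, it decreases by at least $\varepsilon^2/(2\Gamma)$ whenever the gap exceeds $\varepsilon$. The total decrease is at most $2\|f\|_K$. ∎

**Proposition 5.2.** *Let $K=-K$, and let $p$ have degree at most $d$, with $d\ge2$ and $\|p\|_K\le1$. For every decomposition of $p$ as above, there is a linear $\ell$ with $\|\ell\|_K\le5d^2$ such that every DCA sequence from $x_0=0$ satisfies*

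$$\operatorname{gap}(x_t)\ge1\qquad\text{for }0\le t<\frac{\operatorname{dc}_{K/2}(p)-3}{24d^2}.$$

*Proof.* Put $H=h-T_0$. This function is convex and nonnegative on $K$, and $H(0)=0$. Let $u$ maximize $H$ over $K/2$, and put $M=H(u)$. The decomposition $p=(p+H+1)-(H+1)$ shows that $\operatorname{dc}_{K/2}(p)\le2M+3$. We may therefore assume $M>0$.

*Choice of $\ell$.* Put $v=\nabla H(u)$. By convexity, $\langle v,u\rangle\ge M>0$. Let

$$m=\max_{y\in K}\langle v,y\rangle,\qquad\ell(y)=-5d^2\langle v,y\rangle/m.$$

If $x\in K$ and $H(x)\le M$, convexity gives $\langle v,x\rangle\le\langle v,u\rangle\le m/2$. Testing the gap at a point that attains $m$ and using (2.2), we get

$$H(x)\le M\quad\Longrightarrow\quad\operatorname{gap}(x)\ge\tfrac52d^2-2d^2\ge1.\tag{5.1}$$

*Growth of $H$ along the iterates.* The first-order condition at $x_{t+1}$ reads

$$\langle\nabla f(x_{t+1})+\nabla h(x_{t+1})-\nabla h(x_t),\,y-x_{t+1}\rangle\ge0\qquad(y\in K).$$

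Also, $T_{t+1}(x_{t+1})=h(x_{t+1})\ge T_t(x_{t+1})$. Together with (2.2) and $\|\ell\|_K\le5d^2$, these inequalities give

$$T_{t+1}(y)-T_t(y)\ge-\langle\nabla f(x_{t+1}),y-x_{t+1}\rangle\ge-12d^2\qquad(y\in K).$$

So the affine function $A_t=T_t-T_0$ is at least $-12d^2t$ on $K$. Moreover, $A_t(0)=T_t(0)-h(0)\le0$. Since $-x_t\in K$,

$$H(x_t)=A_t(x_t)=2A_t(0)-A_t(-x_t)\le12d^2t.$$

In the stated range of $t$, this is at most $M$, and (5.1) applies. ∎

**Theorem 5.3.** *Fix $d\ge2$, $n\ge1$ and $0<\varepsilon<1$. Consider convex bodies $K$ of dimension at most $n$, polynomials $p$ of degree at most $d$ with $\|p\|_K\le1$, and linear terms with $\|\ell\|_K\le5d^2$.*

1. *With the decomposition of Corollary 3.3, for every $\ell$ and every starting point, DCA reaches $\operatorname{gap}\le\varepsilon$ within $C_d\,n^{1-2^{1-d}}\varepsilon^{-2}$ iterations.*
2. *There are a symmetric $K$ and a polynomial $p$ with the following property. For every DC decomposition of $p$ with $C^1$ components, there is an $\ell$ for which DCA, started at the origin, needs at least $c_d\,n^{1-(2/3)^{\lfloor d/2\rfloor}}-1$ iterations to reach $\operatorname{gap}\le\varepsilon$.*
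3. *For polynomials with a quartic DSOS decomposition of size at most $1$, both statements hold with $\sqrt n$ in place of the powers of $n$. The first then uses the decomposition of Example 3.1.*

*Proof.* The upper bounds follow from Proposition 5.1, combined with Corollary 3.3 or Theorem 3.2.

For the lower bounds, take the polytope $K_0$ and polynomial from Theorem 4.6(1) with $r=\lfloor d/2\rfloor$, or from Theorem 4.6(2) with $r=1$. Translate so that $0\in K_0$, and put $K=2\operatorname{conv}(K_0\cup-K_0)$.

By Lemma 2.4, dividing $p$ by a constant $C_d$ gives $\|p\|_K\le1$. In the quartic case, apply the lemma to the map $(a,b)$ in $p=|a|^2-|b|^2$, so that the DSOS size is also at most $1$. Since $K_0\subset K/2$, we have $\operatorname{dc}_{K/2}(p)\ge\operatorname{dc}_{K_0}(p)$. Proposition 5.2 completes the proof. ∎

On the same problems, the Frank–Wolfe method needs only $C_d\varepsilon^{-2}$ iterations, by [10] and Markov's inequality. The dependence on $n$ in Theorem 5.3 is thus a cost of working with a fixed DC decomposition.

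## 6. Conclusion and Perspectives

The DSOS and DCSOS polynomials form the same vector space, but passing from one kind of decomposition to the other has a cost. In the worst case, the best DC decomposition of a polynomial of fixed degree $d$ is larger than the polynomial by a factor $n^{1-2^{-\Theta(d)}}$, even under network flow constraints. An explicit SOS formula attains a bound of this form. For quartic DSOS decompositions, it attains the exact order $\sqrt n$, both for the size and for the iteration count of Theorem 5.3.

We have not determined the exact exponents in the first three rows of Table 4.1, apart from the quartic DSOS case. Even for quadratic polynomials, the exponent is only known to lie between $1/3$ and $1/2$. We have also not bounded the degree needed for global convexity in Proposition 3.4. Finally, the lower bound for DCA does not cover nonsmooth components, or decompositions that are adapted to the linear term or changed between iterations.

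## REFERENCES

[1] A. A. Ahmadi and G. Hall, *DC decomposition of nonconvex polynomials with algebraic techniques*, Math. Program., 169 (2018), pp. 69–94.

[2] N. Alon, T. Lee, A. Shraibman, and S. Vempala, *The approximate rank of a matrix and its algorithmic applications*, in Proc. 45th ACM STOC, 2013.

[3] B. Barak, M. Braverman, X. Chen, and A. Rao, *How to compress interactive communication*, SIAM J. Comput., 42 (2013), pp. 1327–1363.

[4] I. M. Bomze and M. Locatelli, *Undominated d.c. decompositions of quadratic functions and applications to branch-and-bound approaches*, Comput. Optim. Appl., 28 (2004), pp. 227–245.

[5] J. Bourgain, *Sur les sommes de sinus*, Publ. Math. Orsay, 84-01 (1984).

[6] O. Faust, H. Fawzi, and J. Saunderson, *A Bregman divergence view on the difference-of-convex algorithm*, in Proc. AISTATS, 2023.

[7] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, *Computing with noisy information*, SIAM J. Comput., 23 (1994), pp. 1001–1018.

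[8] F. John, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays Presented to R. Courant, Interscience, 1948, pp. 187–204.

[9] N. Kalton, S. V. Konyagin, and L. Veselý, *Delta-semidefinite and delta-convex quadratic forms in Banach spaces*, Positivity, 12 (2008), pp. 221–240; arXiv:math/0605549.

[10] S. Lacoste-Julien, *Convergence rate of Frank–Wolfe for non-convex objectives*, arXiv:1607.00345, 2016.

[11] H. A. Le Thi and T. Pham Dinh, *DC programming and DCA: thirty years of developments*, Math. Program., 169 (2018), pp. 5–68.

[12] Y.-S. Niu, *On difference-of-SOS and difference-of-convex-SOS decompositions for polynomials*, arXiv:1803.09900, 2018.

[13] R. Paturi and M. E. Saks, *Approximating threshold circuits by rational functions*, Inform. and Comput., 112 (1994), pp. 257–272.

[14] F. M. Pirani, *DC decompositions and cutting-plane approximation: geometry and complexity*, arXiv:2609.28319, 2026.

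[15] Y. Qiu, *On the UMD constants for a class of iterated $L_p(L_q)$ spaces*, J. Funct. Anal., 263 (2012), pp. 2409–2429.

[16] L. J. Schulman, *Coding for interactive communication*, IEEE Trans. Inform. Theory, 42 (1996), pp. 1745–1756.

[17] B. von Stengel, *Efficient computation of behavior strategies*, Games Econom. Behav., 14 (1996), pp. 220–246.
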